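# THE COUNTING BOUND IS TIGHT UP TO ln K FOR SYMMETRIC SPARSE MODELS WITH EXCHANGEABLE COVARIATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far mutual information conditions for support recovery can be improved if they must hold for all exchangeable covariates. An outcome $Y$ depends on $K$ out of $N\ge 3K$ exchangeable covariates through a known observation model that is symmetric in its inputs, and we observe i.i.d. samples. Let $H=\ln\binom NK$, and let $I$ be the information that one sample carries about the support. With no further assumption, we prove that $\Theta(H/I)$ samples are necessary and sufficient to recover any fixed fraction, between one half and one, of the support with probability $3/4$. For exact recovery $O((H/I)\ln K)$ samples suffice. When $K\to\infty$ and $N/K\to\infty$, the worst-case factor over $H/I$ is exactly $(1+o(1))\ln K$, and it is attained by a 1-bit model with independent columns. If the observation model is an unknown member of a family of $M$ symmetric models, the same orders suffice with $H+\ln M$ in place of $H$ and the least $I$ in the family. A second example shows that latent coefficients attached to individual covariates can force $\Omega(K^2)$ samples. Finally, we apply the results to quantized compressive sensing of binary signals.

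***Index Terms***— Sparse signal processing, support recovery, exchangeability, 1-bit compressive sensing, hypercontractivity

## 1. INTRODUCTION

Group testing, sparse regression and 1-bit compressive sensing (CS) can all be viewed as decoding a set $S$ of $K$ salient covariates from $T$ uses of a channel $P(Y|X_S)$. Building on [2], Aksoylar, Atia and Saligrama [1] developed this view for exchangeable covariates. Their sufficient condition is

$$
T>(1+\epsilon)\max_{1\le i\le K}\frac{\ln\binom{N-K}{i}\binom Ki}{I(X_{\mathcal S^1};X_{\mathcal S^2},Y\,|\,\beta_S)-I_{i,K}-3\delta'}. \tag{1}
$$

Here $(\mathcal S^1,\mathcal S^2)$ splits $S$ into parts of sizes $i$ and $K-i$, and $\beta_S$ is a latent parameter. The penalty $I_{i,K}$ is the mutual information between disjoint groups of $i$ and $K$ covariates, and $\delta'$ is a typicality tolerance. Both terms are absent for i.i.d. covariates. The result sends $N\to\infty$ with $K$ fixed, and typicality has to be verified separately for each covariate distribution.

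Later work relaxed these restrictions in several directions. Aksoylar and Saligrama [4] gave a condition without a penalty for conditionally i.i.d. covariates and fixed $K$. Growing $K$ is treated in [3] for i.i.d. covariates, under regularity conditions on an error exponent. Scarlett and Cevher [5] proved non-asymptotic bounds for i.i.d. covariates. These yield sharp thresholds once the tails of the conditional information densities have been controlled for the model at hand. Niles-Weed and Zadik [6] showed that a ratio of entropies is the threshold for approximate recovery in certain noiseless models.

We ask what is true for every model simultaneously, with no regularity condition and no de Finetti representation. The benchmark is the *counting bound* $H/I$, the entropy of the support divided by the information in one sample. For $N\ge3K$ and a known symmetric observation model, we show that it is tight up to a constant at any fixed distortion of at most one half. Thus the penalty, the typicality condition and the maximization in (1) can all be removed. For exact recovery the price is a factor of order $\ln K$. We find its optimal leading constant when $K$ and $N/K$ tend to infinity.

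We know of no earlier bound of this kind that is uniform over models, even for i.i.d. covariates. For a particular regular model, the results of [3–6] can give a more precise threshold than ours.

The main tool is an entropy inequality for deleting an element from a random set by an arbitrary rule. Its proof uses the chain rule in the manner of Lee and Yau [9] and of Bristiel and Caputo [10], who studied related inequalities for the Bernoulli–Laplace model. We convert it to a moment bound by the entropy duality of [11], and we threshold conditional information densities as in [5]. The example that attains the factor $\ln K$ uses the familiar obstruction of untested items in group testing [8]. The new point is that no exchangeable model is asymptotically worse.

Section 2 describes the model. Section 3 states the general bounds, Section 4 applies them to CS, and Section 5 concludes. All proofs are in Section 6.

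## 2. PROBLEM SETUP

Logarithms are natural, $[N]=\{1,\dots,N\}$, and $h_2$ is the binary entropy function. The letters $c,C$ denote positive absolute constants. Throughout, $K\ge2$ and $N\ge3K$.

The support $S$ is uniform over the $K$-subsets of $[N]$. Given $S$, we observe $T$ i.i.d. copies of $(X,Y)$, written $(X^T,Y^T)$. We make two assumptions.

* **(A1)** The vector $X=(X_1,\dots,X_N)$ is exchangeable and independent of $S$.
* **(A2)** The outcome is drawn from $P(Y|X_S)$, which is invariant under reordering of its $K$ inputs.

The alphabets are arbitrary, and both distributions may depend on $N$ and $K$. The decoder knows them, except in Section 3.3.

A decoder outputs a $K$-set $\hat S$. For a distortion $\alpha\in(0,1]$, the error event is

$$E_\alpha=\{|S\setminus\hat S|\ge\alpha K\}.$$

Exact recovery corresponds to $\alpha=1/K$. Our bounds involve only the two numbers

$$
H=\ln\binom NK,\qquad I=I(S;X,Y)=I(S;Y|X). \tag{2}
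$$

We assume $I>0$, and note that $I\le H$. Since $Y$ is independent of $S$, we have $I=I(X_S;Y|S)-I(X;Y)$ whenever these terms are finite. The first term is the mutual information in (1) at $i=K$. The second measures what the covariates reveal about the outcome when the support is unknown.

Some restriction such as $N\ge3K$ is needed. Suppose that $N=2K$, that $X$ is a uniform binary vector of even weight, and that $Y$ is the parity of $X_S$. Then $I>0$, but $S$ cannot be distinguished from its complement.

## 3. CONDITIONS FOR RECOVERY

### 3.1. Sufficiency – Exchangeable covariates

**Theorem 3.1** *Assume (A1) and (A2). Let $\alpha\in(0,1]$ and $\delta\in(0,1)$, and put*

$$\epsilon=\big(\min\{\ln(N/K),\ \ln(e/\alpha)\}\big)^{-1/2}.$$

*If*

$$
T\ \ge\ \Big(1+C\epsilon\ln\frac4\delta\Big)\,\frac HI\,\ln\frac e\alpha, \tag{3}
$$

*then the maximum likelihood (ML) decoder satisfies $P(E_\alpha)\le\delta$.*

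Since $\epsilon\le1$, the right side is $O(H/I)$ for fixed $\alpha$ and $\delta$. For exact recovery with fixed $\delta$ it is $O((H/I)\ln K)$.

The bound has the following interpretation. The support consists of $K$ elements, each worth about $H/K$ nats, and symmetry assigns the information in a sample to these elements at random. In the least favorable case the information arrives one whole element at a time. Reaching all but a fraction $\alpha$ of the elements then costs the coupon collector's factor $\ln(1/\alpha)$.

### 3.2. Necessity

Let $Q(z)=\mathbb 1\{z\ge0\}$ be the 1-bit quantizer. Part (a) of the next theorem is the usual Fano argument. Part (b) shows that (3) cannot be improved in general, including its leading constant.

**Theorem 3.2**

*(a) Assume (A1) and (A2). If some decoder has $P(E_\alpha)\le1/4$ with $\alpha\le1/2$, then $T\ge cH/I$.*

*(b) Let the $X_j$ be i.i.d., equal to $-1$ with probability $1/N$ and to $0$ otherwise, and let $Y=Q(\sum_{j\in S}X_j)$. Fix $\eta\in(0,1)$. Suppose that $N/K\to\infty$ and $\alpha\to0$, with $\alpha\ge1/K$. If*

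$$T\le(1-\eta)\,\frac HI\,\ln\frac1\alpha,$$

*then $P(E_\alpha)\to1$ for every decoder.*

**Corollary 3.1** *Fix $\delta\in(0,1)$, and let $T^\star$ be the least number of samples that permits exact recovery with error probability at most $\delta$. As $K\to\infty$ and $N/K\to\infty$,*

$$
\sup\ \frac{T^\star}{H/I}=(1+o(1))\ln K,
$$

*where the supremum is over all models satisfying (A1) and (A2) with $I>0$.*

The counting bound itself is also attained. For uniform binary covariates and the parity outcome, $I\le\ln2$ and the error probability is at most $\binom NK2^{-T}$. Hence $T^\star\le(1+o(1))H/I$ for that model.

### 3.3. Latent observation models

We next let the observation model depend on an unknown parameter $\beta$ that stays fixed across samples. In [3] and [5], the cost of such a parameter is added to the numerator for every $i$. This includes $i=1$, where the denominator can be $K$ times smaller than at $i=K$. Under symmetry, a factor of order $\ln K$ is enough.

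**Theorem 3.3** *Assume (A1). Suppose that the observation model belongs to a known family of $M$ models, each satisfying (A2) and each having $I(S;Y|X)\ge I>0$. Let $\alpha\in(0,1]$ and $\delta\in(0,1)$. If*

$$
T\ \ge\ C\,\frac{H+\ln M}{I}\,\ln\frac{e}{\alpha\delta},
$$

*then a single decoder has $P(E_\alpha)\le\delta$ for every model in the family.*

A term of order $(\ln M)/I$ cannot be avoided. Take i.i.d. uniform $X_j\in\mathbb F_2^m$ and $Y=\langle\beta,\sum_{j\in S}X_j\rangle$ with $\beta\ne0$. Each of the $M=2^m-1$ models is equivalent to the parity model, whose information is bounded below by a constant. For $T\le m/2$, the $T$ sums are linearly independent except with probability $2^{-m/2}$. With $\beta$ uniform, the data are therefore within total variation $2^{1-m/2}$ of a law that does not depend on $S$.

The framework of [1] also allows a separate latent coefficient for each salient covariate. Then (A2) may fail once $\beta_S$ is given, and the loss can be polynomial.

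**Theorem 3.4** *There is a model with i.i.d. uniform binary covariates and an exchangeable latent vector $\beta_S\in\{0,1,*\}^K$ with the following two properties.*

*(a) For every possible value $b$ of $\beta_S$ and every partition with $|\mathcal S^1|=i\ge1$,*

$$
\frac{\ln\binom{N-K}{i}\binom Ki}{I(X_{\mathcal S^1};X_{\mathcal S^2},Y\,|\,\beta_S=b)}\le4K\log_2N.
$$

*(b) If $T\le K^2/4$ and $K\to\infty$, the probability of exact recovery tends to zero for every decoder.*

When $N$ is polynomial in $K$, the i.i.d. form of (1) thus underestimates the sample complexity of this model by a factor $\Omega(K/\ln K)$. This does not contradict [1], where $N\to\infty$ first. It shows that the entropy term in [3] cannot be dropped in general.

## 4. APPLICATIONS TO CS MODELS

As in the applications of [1], the signal is the indicator vector of $S$. The linear model with correlated Gaussian columns is analyzed in [4], so we concentrate on quantized measurements.

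### 4.1. Quantized sensing with exchangeable rows

Let $Y=q(\sum_{j\in S}X_j)$ for a known function $q$. The outcome is determined by $(X,S)$, so $I$ equals the conditional entropy $\mathsf H(Y|X)$. Theorems 3.1 and 3.2(a) give the following.

**Corollary 4.1** *Fix $\alpha\in(0,1/2]$. For every $q$ and every exchangeable row distribution with $\mathsf H(Y|X)>0$, the number of measurements needed for $P(E_\alpha)\le1/4$ is*

$$\Theta\!\left(\frac{K\ln(N/K)}{\mathsf H(Y|X)}\right).$$

*The implied constants depend only on $\alpha$.*

This covers heavy-tailed rows, rows of constant weight, and random permutations of any fixed vector. For a 1-bit quantizer, $\mathsf H(Y|X)=\mathbb E\,h_2(p(X))$, where $p(x)$ is the fraction of supports that produce the outcome $1$ on the row $x$.

### 4.2. 1-bit sensing with correlated Gaussian columns

Let $X$ be centered Gaussian with equal variances and pairwise correlation $\rho\in[0,1)$, and let $Y=Q(\sum_{j\in S}X_j)$. Put

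$$\theta=\frac{1-\rho}{1+(K-1)\rho}.$$

An elementary computation evaluates $I$ and shows that this model does not incur the factor $\ln K$.

**Theorem 4.1** *In this model $c\sqrt\theta\le I\le C\sqrt\theta$. The number of measurements needed for exact recovery with error probability at most $1/4$ is, up to absolute constants,*

$$
K\ln\frac NK\ \sqrt{1+\frac{K\rho}{1-\rho}}.
$$

In [1], $\rho=O(K^{-3/2})$ is given as a condition under which correlated columns perform like independent ones. Theorem 4.1 shows that the precise condition is $K\rho/(1-\rho)=O(1)$. For the independent case, see also [6, 7].

## 5. CONCLUSIONS

For $N\ge3K$, exchangeable covariates and a known symmetric observation model, the single number $I(S;Y|X)$ determines the sample complexity of partial recovery up to constants. It determines that of exact recovery up to a factor of order $\ln K$, and the worst case is $(1+o(1))\ln K$ when $K$ and $N/K$ diverge. To this accuracy, dependence among the covariates matters only through $I(S;Y|X)$.

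The bounds are information-theoretic, and our decoders search exhaustively. We do not determine where a general model lies between $H/I$ and $(H/I)\ln K$.

## 6. APPENDIX: PROOFS

### 6.1. Entropy inequalities for random sets

We write $\mathsf H$ for Shannon entropy, and we repeatedly use the variational inequality

$$
\mathbb E_P\,\phi\le D(P\|P')+\ln\mathbb E_{P'}\,e^{\phi}. \tag{4}
$$

**Lemma 6.1** *If $0\le Z\le L$, $\mathbb EZ=1$ and $0<\lambda<1$, then*

$$\ln\mathbb EZ^{1-\lambda}\le-\frac{1-\lambda}{\ln L+1/\lambda}\,\mathbb E[Z\ln Z].$$

*Proof.* Let $\varphi(z)=z\ln z-z+1$ and $\psi(z)=(1-\lambda)z+\lambda-z^{1-\lambda}$. Both functions are nonnegative and vanish, with their first derivatives, at $z=1$.

On $(0,1]$ we have $\psi''\ge\lambda(1-\lambda)\varphi''$, so $(1-\lambda)\varphi\le\psi/\lambda$ on $[0,1]$.

For $z\ge1$, put $t=\lambda\ln z$. The derivative of $(\ln z+1/\lambda)\psi(z)-(1-\lambda)\varphi(z)$ is

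$$\frac{\psi(z)}z+\frac{1-\lambda}{\lambda}\big(1-(1+t)e^{-t}\big)\ge0.$$

Hence $(1-\lambda)\varphi\le(\ln L+1/\lambda)\psi$ on $[0,L]$. Take expectations and use $\ln x\le x-1$. ∎

Consider a random pair $(U,V)$ of subsets of $[m]$ with prescribed sizes, constrained either to be nested or to be disjoint. Its law is otherwise arbitrary. Let $\mathsf D(\cdot)$ denote the divergence from the uniform law, that is, the logarithm of the number of admissible values minus the entropy. Set

$$\mathsf D(V|U)=\mathsf D(U,V)-\mathsf D(U)\ge0,$$

and define $\mathsf D(U|V)$ in the same way.

The next lemma is the main step. It says that if deleting an element and restoring it both look nearly uniform, then the set itself is nearly uniform.

**Lemma 6.2** *Let $V\subset U\subseteq[m]$ with $|U|=k$ and $|V|=k-1$. For $0<\lambda<1$,*

$$
\mathsf D(U)\le\frac{\ln\binom mk+k/\lambda}{1-\lambda}\left[\Big(1+\frac{\lambda(k-1)}{m-k+1}\Big)\mathsf D(V|U)+\lambda\,\mathsf D(U|V)\right]. \tag{5}
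$$

*Proof.* Write $d^-=\mathsf D(V|U)$ and $d^+=\mathsf D(U|V)$, and let $j$ be the element of $U\setminus V$.

Order $U$ uniformly at random as $u_1,\dots,u_k$. For $0\le\ell<k$, put $G=\{u_1,\dots,u_\ell\}$ and

$$g(F,x)=(m-\ell)\,P(u_{\ell+1}=x\mid G=F),\qquad x\notin F.$$

The average of $g(F,\cdot)$ over $[m]\setminus F$ is $1$. Also $g\le L_\ell:=(m-\ell)/(k-\ell)$.

Let $d_\ell=\mathbb E\ln g(G,u_{\ell+1})$. The chain rule gives $\mathsf D(U)=\sum_\ell d_\ell$, and clearly $\sum_\ell\ln L_\ell=\ln\binom mk$. We bound each $d_\ell$ separately.

Given $(U,V)$, draw a uniform $\ell$-subset $F$ of $V$ and an independent uniform element $j'$ of $[m]\setminus V$. If $\ell<k-1$, also draw a uniform element $j''$ of $V\setminus F$.

If $j$ were uniform in $U$, both $(F,j)$ and $(F,j'')$ would have the law of $(G,u_{\ell+1})$. By data processing, the law of each of these two pairs has divergence at most $d^-$ from that law. Similarly, the law of $(F,j)$ has divergence at most $d^+$ from that of $(F,j')$.

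Apply (4) with $\phi=-\lambda\ln g$. Then apply Lemma 6.1 to $Z=g(G,x)$, with $x$ uniform outside $G$. This gives

$$
\frac{(1-\lambda)\,d_\ell}{\ln L_\ell+1/\lambda}\le d^-+\lambda\,\mathbb E\ln g(F,j). \tag{6}
$$

A second application of (4) gives

$$
\mathbb E\ln g(F,j)\le d^++\ln\mathbb E\,g(F,j')\le d^++\mathbb E[g(F,j')-1]. \tag{7}
$$

Since $\sum_{x\notin F}(g(F,x)-1)=0$, the last expectation is zero when $\ell=k-1$. Otherwise it equals

$$\frac{k-1-\ell}{m-k+1}\,\mathbb E[1-g(F,j'')].$$

A third application of (4) gives

$$
\mathbb E[1-g(F,j'')]\le\mathbb E[-\ln g(F,j'')]\le d^-+\ln\mathbb E\,g(G,u_{\ell+1})^{-1}\le d^-,
$$

because $\mathbb E\,g(G,u_{\ell+1})^{-1}=P(Z>0)\le1$. Substituting into (7) and (6), we obtain

$$
d_\ell\le\frac{\ln L_\ell+1/\lambda}{1-\lambda}\left[\Big(1+\frac{\lambda(k-1)}{m-k+1}\Big)d^-+\lambda d^+\right].
$$

Summing over $\ell$ proves (5). ∎

**Lemma 6.3** *In each of the following two cases, all nonnegative functions $f,g$ satisfy*

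$$
\mathbb E\big[f(U)^a g(V)^b\big]\le(\mathbb Ef(U))^a\,(\mathbb Eg(V))^b. \tag{8}
$$

*(a) The pair is uniform subject to $V\subset U\subset[N]$, $|U|=K$ and $|V|=K-i$, where $1\le i\le K$. The exponents are $a=1-\mu+i\kappa$ and $b=\mu$, where $0<\mu<1$ and*

$$\kappa=\frac{(1-\mu)^2}{H+2K/\mu}.$$

*(b) The pair is uniform over disjoint $i$-subsets of $[m]$, where $i\ge1$ and $m\ge3i$. The exponents are $a=\frac12+\frac1{72}$ and $b=\frac12$.*

*Proof.* It is enough to show that every law of the pair satisfies

$$
a\,\mathsf D(U)+b\,\mathsf D(V)\le\mathsf D(U,V). \tag{9}
$$

To see this, normalize $\mathbb Ef=\mathbb Eg=1$, and suppose that the left side $W$ of (8) is positive. Under the law with density $f^ag^b/W$,

$$\ln W=a\,\mathbb E\ln f+b\,\mathbb E\ln g-\mathsf D(U,V).$$

This is at most zero by (4) and (9).

We first interpolate between nested sets. Let $V\subset U\subseteq[m]$ have sizes $k-n$ and $k$. Write $d=\mathsf D(U)$, $d^-=\mathsf D(V|U)$ and $d^+=\mathsf D(U|V)$. Delete the elements of $U\setminus V$ in uniformly random order, which produces a chain $U=U_k\supset\dots\supset U_{k-n}=V$. Put $d_r^-=\mathsf D(U_{r-1}|U_r)$ and $d_r^+=\mathsf D(U_r|U_{r-1})$.

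Given $U$, the chain has entropy $\mathsf H(V|U)+\ln n!$, and this is at most $\sum_r\mathsf H(U_{r-1}|U_r)$. Since $\sum_r\ln r-\ln n!=\ln\binom kn$, we get $\sum_rd_r^-\le d^-$. The same argument applies upward from $V$. Finally, $\mathsf D(U_{r-1})=\mathsf D(U_r)+d_r^--d_r^+$. Therefore

$$
\sum_rd_r^-\le d^-,\qquad\sum_rd_r^+\le d^+,\qquad\mathsf D(U_r)\ge d-d^+. \tag{10}
$$

*(a)* Take $\lambda=\mu/2$ and

$$w=\frac{1-\lambda}{(1+\lambda)(H+K/\lambda)}.$$

For $r\le K\le N/3$, inequalities (5) and (10) give $w(d-d^+)\le d_r^-+\lambda d_r^+$. Sum over the $i$ steps and use $iw\le\lambda$. This yields $iwd\le d^-+\mu d^+$.

Since $\kappa\le(1-\mu)w$, it follows that $i\kappa d\le(1-\mu)d^-+\mu d^+$. This is (9), because

$$\mathsf D(U,V)=(1-\mu)(d+d^-)+\mu(\mathsf D(V)+d^+).$$

*(b)* Apply the interpolation to $V\subset[m]\setminus U$. Taking the complement of $U$ does not change $d$, $d^-$ or $d^+$.

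The chain contains all steps $r$ with $\lfloor m/3\rfloor<r\le m-\lfloor m/3\rfloor$. There are at least $m/3$ of them, and each has $(r-1)/(m-r+1)\le2$. For these steps, (5) with $\lambda=1/2$ gives

$$d-d^+\le6m\big(2d_r^-+\tfrac12d_r^+\big).$$

Averaging over them and using (10), we get $d\le36d^-+10d^+$. Hence

$$\mathsf D(U,V)=\tfrac12\big(d+\mathsf D(V)+d^-+d^+\big)\ge\big(\tfrac12+\tfrac1{72}\big)d+\tfrac12\mathsf D(V),$$

which is (9). ∎

### 6.2. Proofs of Theorems 3.1 and 3.3

We work with a family of $M$ models indexed by $\beta$. Theorem 3.1 is the case $M=1$.

Let $P_{\beta,S}$ be the law of one sample $O=(X,Y)$. Let $p_\beta(o|S)$ be its density with respect to $\nu=\sum_{\beta,S}P_{\beta,S}$. For $|B|\le K$, let $p_\beta(o|B)$ be the average of $p_\beta(o|S')$ over the $K$-sets $S'\supseteq B$. By (A1) and (A2), permuting the covariates by $\sigma$ maps $P_{\beta,S}$ to $P_{\beta,\sigma S}$ and preserves $\nu$. This is the only property of the model that we use.

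Fix the true pair $(\beta,S)$. For $B\subset S$, define

$$\imath_B=\ln\frac{p_\beta(O|S)}{p_\beta(O|B)},$$

and let $\imath_B^T$ be its sum over the $T$ samples. Then $\imath_\emptyset\le H$ and $\mathbb E\,\imath_\emptyset\ge I$.

**Lemma 6.4** *Let $B\subset S$ have size $K-i$ with $i\ge1$. Let $S'$ be a $K$-set with $S'\cap S=B$, and let $\beta'$ be any model in the family. With $\mu$ and $\kappa$ as in Lemma 6.3,*

$$
\mathbb E\exp(i\kappa\,\imath_\emptyset-\mu\,\imath_B)\le1, \tag{11}
$$

$$
\mathbb E\left[e^{\imath_B/72}\sqrt{\frac{p_{\beta'}(O|S')}{p_\beta(O|S)}}\right]\le1. \tag{12}
$$

*Proof.* The integrands below are taken to be zero where $p_\beta(o|S)=0$. The left side of (11) is

$$\int p_\beta(o|S)^{1-\mu+i\kappa}\,p_\beta(o|B)^{\mu}\,p_\beta(o|\emptyset)^{-i\kappa}\,d\nu.$$

By symmetry, this integral is the same for every nested pair $(S,B)$ of the given sizes. Average over these pairs and apply Lemma 6.3(a) for each $o$. Both $p_\beta(o|S)$ and $p_\beta(o|B)$ average to $p_\beta(o|\emptyset)$, so the result is at most $\int p_\beta(o|\emptyset)\,d\nu=1$.

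The left side of (12) is

$$\int p_\beta(o|S)^{1/2+1/72}\,p_{\beta'}(o|S')^{1/2}\,p_\beta(o|B)^{-1/72}\,d\nu.$$

It is the same for every pair $(S,S')$ with intersection $B$. For a uniform such pair, $S\setminus B$ and $S'\setminus B$ are uniform disjoint $i$-subsets of a set of size $N-K+i\ge3i$. Lemma 6.3(b) bounds the average by

$$\int\sqrt{p_\beta(o|B)\,p_{\beta'}(o|B)}\,d\nu\le1.\qquad∎$$

*Proof of Theorem 3.1.* Consider the decoder that maximizes the likelihood jointly over $(\beta',S')$. Put

$$\Lambda=\ln(e/\alpha),\qquad\Delta=\ln(4/\delta),\qquad h=H/K\ge\ln(N/K).$$

For $i\ge\alpha K$ we have $\binom Ki\le e^{i\Lambda}$ and $\binom{N-K}i\le e^{i(\Lambda+h)}$. The definition of $\epsilon$ gives $\epsilon\le1$, $\epsilon^2h\ge1$ and $\epsilon^2\Lambda\ge1$.

Choose $\mu=1/(2\epsilon h)$, so that $\mu\le\epsilon/2$. Define the thresholds

$$
\Gamma_i=72\big[i(2\Lambda+h+\Delta)+\ln M\big],
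$$

$$
\Gamma=\frac1\kappa\left[\Lambda+\Delta+72\mu\Big(2\Lambda+h+\Delta+\frac{\ln M}{\alpha K}\Big)\right].
$$

If $E_\alpha$ occurs, then so does one of the following events.

* $F_1$: $\imath_\emptyset^T<\Gamma$.
* $F_2$: $\imath_\emptyset^T\ge\Gamma$, but $\imath_B^T<\Gamma_i$ for some $B\subset S$ with $i=|S\setminus B|\ge\alpha K$.
* $F_3$: some $(\beta',S')$ with $i=|S\setminus S'|\ge\alpha K$ is at least as likely as $(\beta,S)$, and $\imath_{S\cap S'}^T\ge\Gamma_i$.

The samples are independent, so (11) and (12) also hold for $T$ samples. Markov's inequality and the union bound give

$$
P(F_2)\le\sum_{i\ge\alpha K}e^{i\Lambda+\mu\Gamma_i-i\kappa\Gamma}\le\sum_{i\ge1}e^{-i\Delta}\le\frac\delta3,
$$

$$
P(F_3)\le\sum_{i\ge\alpha K}M\,e^{i(2\Lambda+h)-\Gamma_i/72}\le\sum_{i\ge1}e^{-i\Delta}\le\frac\delta3.
$$

For $F_1$, take $\lambda=\epsilon/(2H)$. Apply Lemma 6.1 to $Z=p_\beta(O|S)/p_\beta(O|\emptyset)\le e^H$, with $O$ drawn from $p_\beta(\cdot|\emptyset)$. Under the true law, this gives

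$$
\ln\mathbb E\,e^{-\lambda\imath_\emptyset}\le-\frac{(1-\lambda)I}{H+1/\lambda}\le-\frac{\lambda I}{(1+\epsilon)^2}.
$$

Hence $P(F_1)\le e^{-\Delta}\le\delta/3$ whenever $TI\ge(1+\epsilon)^2(\Gamma+\Delta/\lambda)$.

It remains to estimate this quantity. We have

$$
\frac1\kappa=\frac{(1+4\epsilon)H}{(1-\mu)^2}\le(1+C\epsilon)H,\qquad\frac{\mu H}{K}=\frac1{2\epsilon}.
$$

Each of $\Delta$, $\mu\Lambda$, $\mu h$ and $\mu\Delta$ is at most $\epsilon\Delta\Lambda$. Also $\Delta/\lambda\le2\epsilon\Delta H\Lambda$. Therefore $P(E_\alpha)\le\delta$ provided that

$$
TI\ \ge\ (1+C\epsilon\Delta)\,H\Lambda+\frac{C\ln M}{\epsilon\alpha}. \tag{13}
$$

For $M=1$ this is (3). ∎

*Proof of Theorem 3.3.* We amplify (13) by a majority vote. With distortion and error probability both equal to $1/100$, it shows that a batch of $\lceil C(H+\ln M)/I\rceil$ samples yields an estimate with $\mathbb E|S\setminus\hat S|\le K/50$.

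Break ties uniformly at random, so that the decoder commutes with permutations. By symmetry, each element of $S$ is then missed with probability at most $1/50$. Each other element is included with probability at most $K/(50(N-K))$.

Take $2r-1$ independent batches, and let $V$ consist of the indices selected at least $r$ times. An index that is misclassified with probability $p$ in one batch is misclassified by $V$ with probability at most $(4p)^r$. Thus

$$\mathbb E|S\triangle V|\le2K(4/50)^r\le2Ke^{-2r}.$$

Add elements to $V$, or delete elements from it, to obtain a $K$-set $\hat S$. In either case $|S\setminus\hat S|\le|S\triangle V|$. Markov's inequality with $r=\lceil\ln(e/(\alpha\delta))\rceil$ completes the proof. ∎

### 6.3. Proofs of the lower bounds

*Proof of Theorem 3.2(a).* Let $p=K/N\le1/3$. Let $q$ be the probability that $S$ shares more than $K/2$ elements with a fixed $K$-set. Markov's inequality gives $q\le2/3$.

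Write $d_2$ for the binary divergence. Hoeffding's bound for sampling without replacement [12] gives

$$q\le e^{-Kd_2(1/2\|p)}=(4p(1-p))^{K/2}\le e^{-cH},$$

where the last step uses $H\le K\ln(e/p)$.

The samples are independent given $S$, so $I(S;\hat S)\le TI$. Data processing and Pinsker's inequality now give

$$
TI\ge d_2(3/4\,\|\,q)\ge\max\Big\{\tfrac34cH-\ln2,\ \tfrac1{72}\Big\}.
$$

The right side is at least an absolute constant times $H$. ∎

*Proof of Theorem 3.2(b).* On a row with $w$ nonzero entries, $Y=0$ exactly when $S$ contains the position of one of them. For fixed $w\ge1$, this has probability $p_w=(1+o(1))wK/N$. Since $H=(1+o(1))K\ln(N/K)$,

$$h_2(p_w)=(1+o(1))\,wH/N.$$

The row weight converges in law to a Poisson variable of mean one. Fatou's lemma therefore gives $I\ge(1-o(1))H/N$.

Let $\mathcal Z$ be the set of columns of $X^T$ that are entirely zero. The columns belong to $\mathcal Z$ independently, each with probability $q=(1-1/N)^T$. The bounds on $T$ and $I$ give $q\ge\alpha^{1-\eta/2}$ eventually. Hence $q/\alpha\to\infty$ and $Kq\to\infty$. Put $n=|S\cap\mathcal Z|$. By Chebyshev's inequality, with probability tending to one,

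$$
n\ge2\alpha K\qquad\text{and}\qquad n/|\mathcal Z|\le2K/N. \tag{14}
$$

Condition on $X^T$, on $S\setminus\mathcal Z$ and on the decoder's randomness. These determine $Y^T$, $\hat S$ and $n$, while $S\cap\mathcal Z$ remains a uniform $n$-subset of $\mathcal Z$.

Under (14), success requires both $|\hat S\cap\mathcal Z|\le2n$ and $|\hat S\cap S\cap\mathcal Z|\ge n/2$. If the first condition holds, the second intersection has expected size at most $2n^2/|\mathcal Z|$. The conditional success probability is therefore at most $4n/|\mathcal Z|\le8K/N$, which tends to zero. ∎

Corollary 3.1 follows from Theorems 3.1 and 3.2(b) with $\alpha=1/K$. Rounding $T$ to an integer is harmless because $H/I\ge1$.

*Proof of Theorem 3.4.* Choose $j^*$ uniformly from $S$ and set $\beta_{j^*}=*$. Give the elements of $B=S\setminus\{j^*\}$ independent uniform bits $\beta_j$. Independently in each sample, let

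$$
Y=\begin{cases}\big(0,\ \bigoplus_{j\in B}X_j\big)&\text{with probability }1-1/K,\\[1mm]\big(1,\ X_{j^*}\oplus\bigoplus_{j\in B}\beta_jX_j\big)&\text{with probability }1/K.\end{cases}
$$

If $\mathcal S^1=\{j^*\}$, the mutual information in (a) equals $(\ln2)/K$. Every other nonempty $\mathcal S^1$ meets $B$, so its mutual information is at least $(1-1/K)\ln2$. In all cases it is at least $i\ln2/(2K)$. The numerator is at most $2i\ln N$, which proves (a).

For (b), reveal $B$ to the decoder. With probability $1-O(1/K)$, at most $K/2$ samples are of the second kind. In that case their rows, restricted to $B$, are linearly independent over $\mathbb F_2$ except with probability at most $2^{1-K/2}$.

These events are determined by $B$, $X^T$ and the kinds of the samples. When they hold, the uniform vector $\beta_B$ makes the bits observed in samples of the second kind independent and uniform, whatever the value of $j^*$. The other outcomes do not involve $j^*$. The posterior of $j^*$ is therefore uniform on $N-K+1$ indices, which proves (b). ∎

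### 6.4. Proof of Theorem 4.1

Up to scaling, $X_j=\sqrt\rho\,Z+\sqrt{1-\rho}\,G_j$, where $Z$ and the $G_j$ are independent standard Gaussians. Let $\Phi$ be the standard normal distribution function and put $\tau=\sqrt{(1-\theta)/\theta}$. Then $P(Y=1|Z)=\Phi(\tau Z)$.

Since $Y$ is independent of $Z$ given $X$,

$$I=\mathsf H(Y|X)\le\mathsf H(Y|Z)=\mathbb E\,h_2(\Phi(\tau Z)).$$

For $\theta\le1/2$, this is at most $(\tau\sqrt{2\pi})^{-1}\int h_2(\Phi(u))\,du\le C\sqrt\theta$. For $\theta>1/2$, the bound $I\le\ln2$ suffices.

Two supports that differ in $i$ elements produce Gaussian sums with correlation $1-\theta i/K$. Their outcomes therefore differ with probability

$$
\frac1\pi\arccos\Big(1-\frac{\theta i}K\Big)\ge\frac1\pi\sqrt{\frac{2\theta i}K}. \tag{15}
$$

Since $h_2(p)\ge2p(1-p)$, the information $I$ is at least the probability that two independent uniform supports give different outcomes on the same row. For such supports, $\mathbb E\sqrt{i/K}\ge\mathbb E[i/K]\ge2/3$. Hence $I\ge c\sqrt\theta$.

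Theorem 3.2(a) now shows that exact recovery requires $T\ge cH/\sqrt\theta$.

For sufficiency, output any support that is consistent with the data. The inequality $\sqrt x\ln(1/x)\le1$ on $(0,1]$ gives

$$
\ln\binom Ki\binom{N-K}i\le2i\ln\frac{eN}i\le6H\sqrt{i/K}.
$$

Suppose that $T\sqrt{2\theta}/\pi\ge10H$. Using (15) and $H\ge K\ge2$, the error probability is at most

$$
\sum_{i=1}^Ke^{-4H\sqrt{i/K}}\le\sum_{i\ge1}e^{-4\sqrt{2i}}<\frac14.
$$

Finally, $H=\Theta(K\ln(N/K))$ and $1/\theta=1+K\rho/(1-\rho)$. ∎
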